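# Quasi-perfect strategies are perfect in zero-sum games, up to payoff equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-perfect equilibria (QPEs) and extensive-form perfect equilibria (EFPEs) are the two standard trembling-hand refinements. The two sets can be disjoint, so the concepts are regarded as incompatible and are computed by different algorithms. However, an agent deploys one strategy, not a whole equilibrium. We show that in two-player zero-sum games it does not have to choose. For every QPE strategy there is an EFPE strategy that earns the same expected payoff against every opponent, and whose realization plan is again that of a QPE strategy. The same holds for quasi-proper and extensive-form proper equilibria. In particular, each player has one plan that is normal-form proper, quasi-proper and extensive-form proper. Changing a single exponent in the known linear program for EFPEs yields, in polynomial time, a plan that is both perfect and quasi-perfect. The reconciliation fails in general-sum games. It also fails for strategy profiles, already in a zero-sum perfect-information game with five moves.

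## 1 Introduction

A Nash equilibrium strategy in a zero-sum game guarantees the value, but it may fail to profit from the opponent's mistakes. Trembling-hand refinements address this by giving every mistake a vanishing probability. They disagree on whose mistakes count. In an *extensive-form perfect equilibrium (EFPE)* [Selten, 1975], a player anticipates future mistakes by both sides. In a *quasi-perfect equilibrium (QPE)* [van Damme, 1984], a player anticipates only those of the opponent. Mertens [1995] showed that the disagreement can be total: in his two-player voting game, which is not zero-sum, no EFPE is a QPE.

The designer of a game-playing agent therefore appears to face a choice. Farina, Gatti and Sandholm [2018] make this choice concrete for zero-sum games. They express each concept as a *trembling linear program (TLP)*, a linear program whose entries are polynomials in the tremble magnitude $\epsilon$, and they compute limits of optimal solutions as $\epsilon\downarrow0$. The two TLPs can differ greatly in cost. On Leduc poker with nine ranks, their solver takes about 52 seconds for a QPE and about 23 minutes for an EFPE.

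The limit solution of either TLP is the realization plan of *one* player, which is also all that the agent needs. This suggests a question that disjointness does not settle. *Can one plan belong to a QPE and also to an EFPE, if the opponent's strategy may differ between the two?*

### 1.1 Prior state of the art

In zero-sum games, polynomial-time algorithms are known for each refinement separately. These cover QPEs [Miltersen and Sørensen, 2010], EFPEs [Farina and Gatti, 2017], quasi-proper equilibria [Hansen and Lund, 2021] and normal-form proper equilibria [Miltersen and Sørensen, 2008; Zhang *et al.*, 2026]. Most recently, Ganzfried [2026] gave one for extensive-form proper equilibria.

The known inclusions form two separate chains. Normal-form proper equilibria induce quasi-proper equilibria, which are QPEs. Extensive-form proper equilibria are EFPEs. A normal-form proper equilibrium need not induce an EFPE [van Damme, 1984; Kohlberg and Mertens, 1986], and Ganzfried [2026] stresses that the two chains differ even in zero-sum games. QPEs and EFPEs do coincide for generic general-sum payoffs [Blume and Zame, 1994; Pimienta and Shen, 2014]. That result does not cover zero-sum games, or the many payoff ties of games such as poker. We know of no earlier result that connects the two chains in all zero-sum games.

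Two earlier ideas are close to our technique. Blume and Meier [2019] define a new refinement in which every player regards their own mistakes as far less likely than those of the others. The players then hold different views of the trembles, whereas an EFPE requires a common view. Farina and Sandholm [2021] define one-sided QPEs, in which one player never trembles. We use the same asymmetry to prove statements about the original concepts.

### 1.2 Our contributions

Our main result is that every QPE plan is payoff-equivalent to a plan that is both a QPE plan and an EFPE plan (Theorem 6). Thus the output of the QPE program already performs exactly like an EFPE strategy against every opponent. The same proof connects quasi-proper and extensive-form proper plans. It follows that one plan satisfies all five refinements above (Corollary 7).

The result has a converse. QPE plans are exactly the plans that remain perfect, up to payoff equivalence, however the player's own decisions are arranged in the tree (Theorem 9).

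We also give a polynomial-time algorithm for finding a plan that is both quasi-proper and extensive-form proper (Theorem 10). Each of the prior algorithms guarantees membership in only one of the two chains. If perfection and quasi-perfection suffice, one only has to replace the player's own tremble $\epsilon$ by $\epsilon^{d+1}$ in the EFPE program, where $d$ bounds the number of moves of the opponent.

Finally, examples show that these statements are sharp (Proposition 3 and Section 6). Proofs that do not appear in the body are in Appendix A.

## 2 Extensive-form games and regrets

We consider finite two-player zero-sum games with perfect recall and positive chance probabilities. Player 1 (he) maximizes the payoff $u$, and Player 2 (she) minimizes it. We state results for Player 1; the roles can be exchanged.

We use the sequence form [von Stengel, 1996]. An information set $h$ has actions $A(h)$ and a parent sequence $\sigma(h)$ of length $\ell(h)$. We identify each action with the sequence that it ends. Throughout, $m\ge2$ bounds the number of actions at any information set, and $d\ge1$ bounds the length of Player 2's sequences.

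A *realization plan*, or *plan*, of Player 2 is a vector $y\ge0$ with $y(\varnothing)=1$ and $\sum_{a\in A(h)}y(a)=y(\sigma(h))$ for all $h$. We abbreviate these equations as $F_2y=f_2$. We write $y(h)=y(\sigma(h))$, and $y(S)=\sum_{a\in S}y(a)$ for $S\subseteq A(h)$. The plans of the two players form polytopes $X$ and $Y$, and

$$u(x,y)=x^\top Uy=\sum_q c_x(q)\,y(q),\qquad c_x=U^\top x .$$

The *payoff function* of $x$ is the function $u(x,\cdot)$ on $Y$. Two plans are *payoff-equivalent* if they have the same payoff function.

Fix $x\in X$ and a behavioral strategy $\beta$ of Player 2. She can assess a sequence $q$ in two ways:

$$W_{x,\beta}(q)=c_x(q)+\sum_{h:\sigma(h)=q}\ \sum_{a\in A(h)}\beta(a)W_{x,\beta}(a),$$

$$V_x(q)=c_x(q)+\sum_{h:\sigma(h)=q}\ \min_{a\in A(h)}V_x(a).$$

The cost $W$ includes her future mistakes, while $V$ does not. The *regret* of $a\in A(h)$ is $\rho_x(a)=V_x(a)-\min_{a'\in A(h)}V_x(a')$. For Player 1 we define $W^1$, $V^1$ and $\rho^1$ in the same way from the cost vector $-Uy$. The following standard facts hold for both players.

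**Lemma 1.** *Let $x\in X$.*

*(a) Suppose that numbers $G(q)$ and $\theta(h)$ satisfy $G(q)=c_x(q)+\sum_{h:\sigma(h)=q}\theta(h)$ for all $q$. Then, for all $y\in Y$,*

$$u(x,y)=G(\varnothing)+\sum_h\sum_{a\in A(h)}y(a)\,\big(G(a)-\theta(h)\big).$$

*In particular,*

$$u(x,y)=V_x(\varnothing)+\sum_a y(a)\rho_x(a),\tag{1}$$

*and $y$ is a best response to $x$ if and only if $y(a)\rho_x(a)=0$ for all $a$.*

*(b) The regrets $\rho_x$ are determined by the payoff function of $x$.*

*(c) If $\beta$ uses only minimizers of $W_{x,\beta}$ at every information set, then $W_{x,\beta}=V_x$. The same holds if $\beta$ uses only minimizers of $V_x$.*

## 3 Trembling-hand refinements

### 3.1 Equilibria and plans

Let $\eta>0$ and consider a completely mixed behavioral profile $(\alpha,\beta)$. Each condition below is required for all actions $a,a'$ that share an information set. It is written for Player 2 and is imposed on both players.

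| Profile | Condition | Limits as $\eta\downarrow0$ |
|---|---|---|
| $\eta$-perfect | $W(a)>W(a')\Rightarrow\beta(a)\le\eta$ | EFPEs |
| $\eta$-proper | $W(a)>W(a')\Rightarrow\beta(a)\le\eta\,\beta(a')$ | extensive-form proper equilibria |
| $\eta$-quasi-perfect | $V(a)>V(a')\Rightarrow\beta(a)\le\eta$ | QPEs |
| $\eta$-quasi-proper | $V(a)>V(a')\Rightarrow\beta(a)\le\eta\,\beta(a')$ | quasi-proper equilibria |

At each information set, $W$ and $V$ equal the corresponding conditional expected costs up to a positive factor. So these are the usual definitions [Myerson, 1978; van Damme, 1984; Hansen and Lund, 2021]. *Normal-form proper equilibria* are obtained by imposing the $\eta$-proper condition on the pure strategies of the normal form.

**Definition 2.** *A plan $x\in X$ is a* QPE plan *if it is the plan of Player 1's strategy in some QPE. Plans for the other refinements are defined in the same way.*

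A plan specifies the player's behavior after any number of mistakes by the opponent. It leaves out only the information sets that his own strategy rules out.

### 3.2 Profiles cannot be reconciled

Consider five decision nodes in a line, with perfect information. At each node the mover either continues or stops with the payoff shown below. Continuing at node 5 gives payoff 0.

| Node | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Mover | 1 | 1 | 2 | 2 | 1 |
| Payoff $u$ after stopping | $0$ | $-1$ | $0$ | $+1$ | $-1$ |

Always continuing is weakly dominant for both players. This gives a zero-sum counterpart of the example of Mertens [1995].

**Proposition 3.** *In the five-move game, the only QPE is that both players always continue. It is not an EFPE.*

*Proof.* Fix a completely mixed profile. A mover who continues and makes no later mistake does strictly better than by stopping, because the opponent errs with positive probability. This proves the first claim.

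Now let $e_j$ be the expected payoff from node $j$ in an $\eta$-perfect profile. If Player 2 continues at node 3 with probability above $\eta$, then $e_4\le0$. Hence $e_3\le0$ and $e_2<0$. So Player 1 continues at node 1 with probability at most $\eta$. ∎

## 4 Quasi-perfect plans and their perfect equivalents

We first restate quasi-perfection in a form that involves only the opponent's trembles, in the spirit of Farina and Sandholm [2021].

**Definition 4** (Supported plan). *A plan $x\in X$ is* supported *if, for every $\tau>0$, it is a best response to some strictly positive $r\in Y$ such that*

$$r(a)\le\tau\, r(h)\quad\text{whenever } a\in A(h)\text{ and }\rho_x(a)>0 .$$

*It is* properly supported *if $r$ can be chosen so that $r(a)\le\tau\,r(a')$ whenever $a,a'\in A(h)$ and $\rho_x(a)>\rho_x(a')$. We call $r$ a* reference plan.

By Lemma 1(b), both properties are preserved by payoff equivalence. The next lemma is a technical tool. Its proof combines lower-bound perturbations like those of Miltersen and Sørensen [2010] and Hansen and Lund [2021] with a standard sensitivity bound for linear programs.

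**Lemma 5.** *A plan is a QPE plan if and only if it is supported. It is a quasi-proper plan if and only if it is properly supported.*

We can now state the main result.

**Theorem 6.** *In a two-player zero-sum game with perfect recall:*

*(a) every QPE plan is payoff-equivalent to a plan that is both a QPE plan and an EFPE plan;*

*(b) every quasi-proper plan is payoff-equivalent to a plan that is both quasi-proper and extensive-form proper.*

In particular, a QPE plan that shares its payoff function with no other plan is itself an EFPE plan.

Player 1's fear of his own mistakes is easy to handle, since we may make them very unlikely. The difficulty is Player 2. In an EFPE she avoids positions where she might err. Doing so changes the weights of her mistakes, and those weights are what justified Player 1's plan.

Our proof lets her rank actions by $W$, as perfection demands. However, it fixes the total *realization weight* of each class of equally costly mistakes, and lets the conditional probabilities adjust. This leaves the payoff of the target plan unchanged. Because the game is zero-sum, her reranking cannot help the plan that Player 1 ends up using. We then add a tiny component to her strategy, which plays wherever that plan falls furthest behind the target. At a fixed point, this component forces the two payoff functions to agree in the limit.

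**Corollary 7.** *Every normal-form proper plan is payoff-equivalent to a plan that is simultaneously normal-form proper, quasi-proper and extensive-form proper. In particular, such a plan always exists, and it is both a QPE plan and an EFPE plan.*

We turn to the opposite direction. An EFPE plan is quasi-perfect when it is close enough to a best response along the defining sequence.

**Lemma 8.** *Let $(\alpha_k,\beta_k)$ be $\eta_k$-perfect profiles with $\eta_k\to0$. Let $(x_k,y_k)$ be their plans, and suppose that $x_k\to\bar x$ and*

$$\max_{x\in X}u(x,y_k)-u(\bar x,y_k)=o\big(\min_q y_k(q)\big).\tag{2}$$

*Then $\bar x$ is supported. If the profiles are $\eta_k$-proper, then $\bar x$ is properly supported.*

Call a zero-sum game $\Gamma'$ a *redrawing* of $\Gamma$ if two conditions hold. First, Player 2 has the same information sets, actions and parent sequences in both games. Second, Player 1 has the same set of payoff functions. For example, a redrawing may split one decision of Player 1 into several, or merge several into one.

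**Theorem 9.** *A plan of $\Gamma$ is a QPE plan if and only if every redrawing of $\Gamma$ has an EFPE plan with the same payoff function. It is quasi-proper if and only if every redrawing has an extensive-form proper plan with the same payoff function.*

Mailath *et al.* [1997] prove an invariance result of a similar kind within the first chain, relating normal-form properness to quasi-perfection. Theorem 9 connects the two chains.

## 5 A polynomial-time algorithm for finding a plan with both properties

Theorem 6 rests on a fixed-point argument. When the payoff function is not prescribed, one TLP is enough.

At each information set $h$, with $n=|A(h)|$, we restrict the action probabilities to a polytope $P_h(\epsilon)$. There are two versions.

- **Perfect version** [Farina and Gatti, 2017]. $P_h(\epsilon)$ consists of the distributions whose entries are all at least $\epsilon$. We set $K=d+1$.
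- **Proper version** [Ganzfried, 2026]. $P_h(\epsilon)$ is the convex hull of the permutations of $(1,\epsilon,\dots,\epsilon^{n-1})/\sum_{j<n}\epsilon^j$. We set $K=(m-1)d+1$.

Let $X(\epsilon)$ and $Y(\epsilon)$ be the resulting polytopes of plans. The earlier algorithms use the same parameter for both players. We instead solve

$$\max_{x\in X(\epsilon^K)}\ \min_{y\in Y(\epsilon)}\ u(x,y).\tag{3}$$

**Theorem 10.** *Let $\bar x$ be any limit point, as $\epsilon\downarrow0$, of optimal solutions of (3). In the perfect version, $\bar x$ is both an EFPE plan and a QPE plan. In the proper version, it is both extensive-form proper and quasi-proper. For games with rational data, such a plan can be computed exactly in polynomial time.*

## 6 Examples showing that the results are sharp

**Payoff equivalence cannot be dropped.** This example goes back to Kohlberg and Mertens [1986]. Player 1 either takes payoff 1 or moves to a second decision between payoffs 1 and 0. Moving on and then taking 1 is a QPE plan. The only EFPE plan takes 1 immediately.

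**The inclusion is strict.** In the five-move game, let Player 1 err with probability $\epsilon$ and Player 2 with probability $\epsilon^2$. Then $e_4<0$, so stopping at node 1 is an EFPE plan. It is weakly dominated, so it is not payoff-equivalent to any QPE plan.

**The zero-sum assumption is needed.** Let chance choose with equal probability between the five-move game and a side game. In the side game, Player 1 secretly guesses "stop" or "continue". Player 2 then moves in the same information set as node 3, and the game ends. He receives 1 for a correct guess and 0 otherwise. She receives 0 in either case, so her incentives are unchanged.

In the only QPE, both players always continue and he guesses "continue". This plan earns the maximum payoff 1 if she continues at node 3 and stops at node 4. Hence every payoff-equivalent plan also continues at node 1 and guesses "continue".

In an $\eta$-perfect profile near such a plan, the guess must be optimal. So she continues at node 3 with probability at least $1/2$. By the proof of Proposition 3, he then continues at node 1 with probability at most $\eta$, a contradiction.

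**The exponent $d+1$ cannot be lowered.** Player 1 chooses Out, with payoff 0, or In. After In, he either blunders, with payoff $-1$, or passes. Player 2 then has $d$ successive chances to stop with payoff 0. If she misses all of them, the payoff is 1.

Let the trembles be $\delta$ for him and $\epsilon$ for her. Then In is worth $-\delta+(1-\delta)\epsilon^d$. This is negative when $\delta=\epsilon^K$ with $K\le d$. The perfect version of (3) then selects Out, which is weakly dominated.

## 7 Conclusions

As sets of profiles, QPEs and EFPEs can be disjoint in very simple zero-sum games. As prescriptions for one player, they are nested: up to payoff equivalence, quasi-perfection refines perfection, and quasi-properness refines extensive-form properness. A plan with all four properties can be found in polynomial time.

The EFPEs that we construct use non-uniform trembles, so they may differ from those obtained with the usual uniform perturbation. We make no claim about behavior at information sets that the player's own plan excludes, and we have not run experiments. We leave open whether the equivalent plan of Theorem 6 can be computed in polynomial time from a prescribed QPE plan.

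# A Proofs

## A.1 Regrets

*Proof of Lemma 1.* (a) Multiply the equation for $G(q)$ by $y(q)$ and sum over $q$. This gives

$$\sum_q y(q)G(q)=u(x,y)+\sum_h y(h)\theta(h).$$

Substituting $y(h)=\sum_{a\in A(h)}y(a)$ proves the identity. Taking $G=V_x$ gives (1). Regrets are nonnegative, and some plan uses only actions of zero regret. The description of best responses follows.

(b) By (1), the minimum of $u(x,y)$ over plans with $y(q)=1$ equals $V_x(\varnothing)$ plus the sum of the regrets along $q$. So $\rho_x(a)$ is the difference between these minima for $q=a$ and $q=\sigma(h)$.

(c) Use backward induction. If $W_{x,\beta}=V_x$ on $A(h)$, then either hypothesis gives $\sum_{a\in A(h)}\beta(a)W_{x,\beta}(a)=\min_{a\in A(h)}V_x(a)$. ∎

## A.2 Supported plans

We use the following sensitivity theorem [Cook *et al.*, 1986; Schrijver, 1986, Theorem 10.5]. For every matrix $M$ there is a constant $\kappa$ with the following property, for all $c,b,b'$. If $\max\{c^\top\xi:M\xi\le b\}$ and $\max\{c^\top\xi:M\xi\le b'\}$ are both finite, then every optimal solution of the first is within $\kappa\|b-b'\|_\infty$ of an optimal solution of the second.

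*Proof of Lemma 5.* **Only if.** Let $\eta_k$-quasi-perfect profiles $(\alpha_k,\beta_k)$, with plans $(x_k,y_k)$, converge to $(\alpha,\beta)$ as $\eta_k\to0$. Let $x$ be the plan of $\alpha$.

For large $k$, every action used by $\alpha$ has $\alpha_k(a)>\eta_k$, and hence $\rho^1_{y_k}(a)=0$. So $x$ is a best response to $y_k$. Since $\rho_{x_k}\to\rho_x$, every strict inequality between regrets of $x$ also holds for $x_k$ when $k$ is large. Thus $y_k$ is a reference plan for $\tau=\eta_k$. The same argument applies in the proper case.

**If.** Let $x^*$ be supported, or properly supported, and put $\rho=\rho_{x^*}$. For $0<s\le1/m$, take a reference plan $r$ with $\tau=s^{md+1}/m$. We construct positive lower bounds $w$ that define a polytope $Y_w\subseteq Y$ of strictly positive plans, with two properties:

1. $r\in Y_w$, and $r$ minimizes $u(x^*,\cdot)$ over $Y_w$.
2. For every $x$, each minimizer of $u(x,\cdot)$ over $Y_w$ satisfies Player 2's $2s$-quasi-perfect condition. In the proper case it satisfies her $2s$-quasi-proper condition.

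*Perfect case.* Put $w(\varnothing)=1$. For $a\in A(h)$, put $w(a)=r(a)$ if $\rho(a)>0$, and $w(a)=s^{\ell(h)+1}r(a)$ otherwise. Let $Y_w=\{y\in Y:y\ge w\}$. Property 1 follows from (1).

Since $w(\sigma(h))\ge s^{\ell(h)}r(h)$, we have $w(a)\le s\,w(\sigma(h))$ for all $a\in A(h)$. Given $x$, we can therefore build a plan in $Y_w$ from the top down: give every action its lower bound, and give the surplus to an action with $\rho_x=0$. By (1), every minimizer $y$ must then have $y(a)=w(a)\le s\,y(h)$ whenever $\rho_x(a)>0$. This is property 2.

*Proper case.* Call a nonempty set $S\subseteq A(h)$ a *level set* if $S=\{a\in A(h):\rho(a)>t\}$ for some $t\ge0$. For nonempty $S\subseteq A(h)$, put

$$w(S)=\begin{cases}r(S)&\text{if $S$ is a level set,}\\ s^{m\ell(h)+|A(h)|-|S|}\,r(S)&\text{otherwise.}\end{cases}$$

Let $Y_w$ be defined by $y(S)\ge w(S)$ for all nonempty $S\subsetneq A(h)$. With the convention $w(\{\varnothing\})=1$, we have

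$$w(A(h))\le w(\{\sigma(h)\}),\qquad w(S')\le s\,w(S)\quad\text{for nonempty }S'\subsetneq S\subseteq A(h).\tag{4}$$

The first inequality follows by comparing exponents. So does the second, when $S'$ is not a level set. If $S'$ is a level set, then $S$ contains an action whose regret is below every regret in $S'$. In that case $r(S')\le m\tau\,r(S)\le s\,w(S)$. By induction, (4) also gives $y(h)\ge w(A(h))$ for all $y\in Y_w$.

Rewrite (1) as

$$u(x,y)=V_x(\varnothing)+\sum_h\int_0^\infty y\big(\{a\in A(h):\rho_x(a)>t\}\big)\,dt .\tag{5}$$

Property 1 follows, since $r$ satisfies all the bounds and meets those on level sets with equality.

For property 2, order $A(h)$ as $a_1,\dots,a_n$ by nondecreasing $\rho_x$, and let $S_j=\{a_j,\dots,a_n\}$. From the top down, build a plan that gives $S_j$ total weight $w(S_j)$ for each $j\ge2$, and gives the rest to $a_1$. By (4), each $a_j$ receives at least $w(S_j)/2$. A set $S\subsetneq A(h)$ whose first element is $a_j$ either equals $S_j$ or has $w(S)\le w(S_j)/2$. So this plan lies in $Y_w$.

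By (5), every minimizer $y$ therefore has $y(S)=w(S)$ for each nonempty $S=\{a\in A(h):\rho_x(a)>t\}$ with $t\ge0$. If $\rho_x(a)>\rho_x(a')$, take $t=\rho_x(a')$. Then

$$y(S)=w(S)\le s\,w(S\cup\{a'\})\le s\,\big(y(S)+y(a')\big).$$

Hence $y(a)\le y(S)\le2s\,y(a')$.

*Completing the equilibrium.* Give Player 1 the bounds $w_1(a)=s^{\ell(h)+1}$ in the perfect case, and $w_1(S)=s^{m\ell(h)+|A(h)|-|S|}$ in the proper case. They satisfy the same inequalities as $w$, so property 2 holds for him too.

Let $S$ range over the constrained sets of the relevant player, which are singletons in the perfect case. By duality, his maximin problem is

$$\max\ f_2^\top v+\sum_S w(S)\,\xi_S\quad\text{s.t.}\quad F_2^\top v+\sum_S\xi_S\mathbf 1_S\le U^\top x,\quad \xi\ge0,\quad x\in X,\quad x(S)\ge w_1(S).$$

The constraint matrix does not depend on $s$, and every bound $w_1(S)$ that appears is at most $s$.

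If $w_1$ is replaced by 0, then $(x^*,r)$ is a saddle point by property 1, so $x^*$ is optimal. By the sensitivity theorem, the game with both families of bounds has a saddle point whose first component is within $\kappa s$ of $x^*$. By property 2, this saddle point is $2s$-quasi-perfect, or $2s$-quasi-proper. Let $s\downarrow0$ along a sequence on which the behavioral profiles converge. The limit is the required equilibrium, and its plan for Player 1 is $x^*$. ∎

## A.3 Perfect equivalents

*Proof of Theorem 6.* We prove both parts together. Let $x^*$ be the given plan and put $\rho=\rho_{x^*}$. By Lemma 5, $x^*$ is supported in case (a) and properly supported in case (b).

At each information set $h$ of Player 2, partition $A(h)$ into *classes* of equal regret $\rho$. Let $Z(h)$ be the class of regret zero. For $0<s\le1/4$, fix a reference plan $r=r_s$ with

$$\tau=\frac{s^{md+1}}{4m}.$$

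**Step 1: Plans from rankings.** A *ranking* at $h$ is a linear order on each class. Write $\ell=\ell(h)$, and suppose that weight $p\ge s^{m\ell}r(h)$ arrives at $h$. A ranking divides this weight as follows. For a class $C$ ordered as $a_1,\dots,a_n$, let $R_j=r(\{a_j,\dots,a_n\})$, and define

$$T_1=\begin{cases}r(C)&C\ne Z(h),\\ p-r(A(h)\setminus Z(h))&C=Z(h),\end{cases}\qquad T_j=s^{m\ell+j-1}R_j\ \ (2\le j\le n),\qquad T_{n+1}=0.$$

Action $a_j$ receives $T_j-T_{j+1}$. The weights at $h$ sum to $p$.

For $C=Z(h)$ we have $T_1\ge p-m\tau\,r(h)\ge\frac12s^{m\ell}r(h)$. Hence, in every class and for all $1\le j\le n$,

$$T_j\ge\tfrac12s^{m\ell+j-1}r(a_j),\qquad T_{j+1}\le2s\,T_j\le\tfrac12T_j.$$

So $a_j$ receives at least $T_j/2\ge s^{m(\ell+1)}r(a_j)$. Every later action of the class receives at most $T_{j+1}$, which is at most $4s$ times the weight of $a_j$.

Let $\mu=(\mu_h)$ consist of a distribution over rankings at each $h$. Define a plan $y_\mu$ from the top down: take $p=y_\mu(h)$ and average the weights above over $\mu_h$. The lower bound just proved maintains the hypothesis on $p$. The plan $y_\mu$ is continuous in $\mu$, and

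$$y_\mu\ge s^{md}\,r,\qquad y_\mu(C)=r(C)\ \text{ for every class } C\ne Z(h).\tag{6}$$

Put $\lambda=\frac12s^{md}\min_q r(q)$. For $z\in Y$, define

$$\hat y=(1-\lambda)y_\mu+\lambda z,$$

and let $\beta$ be the behavioral strategy of $\hat y$. By (6), $\frac12y_\mu\le\hat y\le2y_\mu$.

For Player 1, fix $0<\delta<1$. At each of his information sets, a ranking is a linear order on all the actions. It plays the $j$-th action with probability proportional to $\delta^j$. A family $\nu$ of distributions over these rankings defines a completely mixed strategy $\alpha$, with plan $x$.

**Step 2: A fixed point.** For each $s$ and $\delta$, there is a triple $(\nu,\mu,z)$ such that:

- **(F1)** every ranking used by $\nu$ lists the actions by nondecreasing $W^1_{\hat y,\alpha}$;
- **(F2)** every ranking used by $\mu$ lists each class by nondecreasing $W_{x,\beta}$;
- **(F3)** $z$ minimizes $u(x-x^*,\cdot)$ over $Y$.

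Indeed, the quantities being sorted or minimized are continuous in $(\nu,\mu,z)$. The three conditions therefore define a correspondence on a compact convex set, with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

By (F1), Player 1 satisfies the $\delta$-proper condition. For actions $a,a'$ at an information set $h$ of Player 2, we have

$$\rho(a)=\rho(a')\ \text{ and }\ W_{x,\beta}(a)>W_{x,\beta}(a')\ \Longrightarrow\ \beta(a)\le16s\,\beta(a'),\tag{7}$$

$$\rho(a)>\rho(a')\ \Longrightarrow\ \begin{cases}\beta(a)\le s&\text{in case (a),}\\ \beta(a)\le s\,\beta(a')&\text{in case (b).}\end{cases}\tag{8}$$

For (7), every ranking in use puts $a'$ before $a$. So $\hat y(a)\le2y_\mu(a)\le8s\,y_\mu(a')\le16s\,\hat y(a')$.

For (8), let $C\neq Z(h)$ be the class of $a$. By (6),

$$\hat y(a)\le2r(C)\le2m\tau\,r(h)\le4m\tau s^{-md}\,\hat y(h)=s\,\hat y(h).$$

In case (b), the same chain holds with $a'$ in place of $h$.

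**Step 3: Two limits.** First fix $s$, and let $\delta\downarrow0$ along a sequence on which $(\alpha,\mu,z)$ converges. Denote the limits by $\alpha_s,\mu_s,z_s$. Denote the associated objects by $x_s$, $y_s=y_{\mu_s}$, $\hat y_s$ and $\beta_s$.

Conditions (F2) and (F3) are closed, so they hold in the limit, and so do (7) and (8). The strategy $\alpha_s$ uses only minimizers of $W^1_{\hat y_s,\alpha_s}$. By Lemma 1(c) and (a), $x_s$ is a best response to $\hat y_s$.

Next let $s\downarrow0$ along a sequence on which $x_s\to\bar x$ and $\beta_s\to\bar\beta$. From now on, $s$ is a sufficiently small member of this sequence. The support of $\bar x$ is then contained in that of $x_s$. By Lemma 1(a), $\bar x$ is also an *exact* best response to $\hat y_s$. In particular,

$$(1-\lambda)\,u(\bar x-x^*,y_s)+\lambda\,u(\bar x-x^*,z_s)\ge0.\tag{9}$$

**Step 4: Reranking does not help $\bar x$.** Let $\bar W=W_{\bar x,\bar\beta}$, which is the limit of $W_{x_s,\beta_s}$. By (8), $\bar\beta$ uses only actions in $Z(h)$. By (7), it uses only those that minimize $\bar W$ within $Z(h)$. So Lemma 1(a) applies with $G=\bar W$ and $\theta(h)=\min_{a\in Z(h)}\bar W(a)$. Writing $D(a)=\bar W(a)-\theta(h)$ for $a\in A(h)$, we obtain

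$$u(\bar x,y)=\bar W(\varnothing)+\sum_a y(a)D(a)\qquad\text{for all }y\in Y.$$

Strict inequalities between values of $\bar W$ also hold for $W_{x_s,\beta_s}$. By (F2), every ranking used by $\mu_s$ therefore lists each class by nondecreasing $D$. For such a class $C$, ordered as $a_1,\dots,a_n$, summation by parts gives

$$\sum_j(T_j-T_{j+1})D(a_j)-\sum_j r(a_j)D(a_j)=(T_1-R_1)D(a_1)+\sum_{j\ge2}(T_j-R_j)\big(D(a_j)-D(a_{j-1})\big).$$

The first term on the right is zero, because $T_1=R_1$ if $C\ne Z(h)$ and $D(a_1)=0$ if $C=Z(h)$. The other terms are nonpositive, because $T_j\le R_j$ for $j\ge2$. Averaging over rankings and summing over classes gives $u(\bar x,y_s)\le u(\bar x,r)$. This is the key use of the zero-sum assumption: she ranks her actions by his payoff.

Since $x^*$ is a best response to $r$, we have $u(\bar x,r)\le u(x^*,r)$. Since $\rho$ is constant on classes and vanishes on $Z(h)$, equations (1) and (6) give $u(x^*,r)=u(x^*,y_s)$. Altogether,

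$$u(\bar x-x^*,y_s)\le0.\tag{10}$$

**Step 5: The plans are payoff-equivalent.** By (9) and (10), $u(\bar x-x^*,z_s)\ge0$. For every $y\in Y$, condition (F3) then gives

$$u(x_s-x^*,y)\ \ge\ u(x_s-x^*,z_s)\ \ge\ u(x_s-\bar x,z_s).$$

The right side tends to 0. So $u(\bar x-x^*,\cdot)$ is nonnegative on $Y$. It is also nonpositive at $r$, which is strictly positive and hence lies in the relative interior of $Y$. A linear function with these two properties vanishes on $Y$.

Thus $\bar x$ is payoff-equivalent to $x^*$. By Lemma 5, it is a QPE plan in case (a) and a quasi-proper plan in case (b).

**Step 6: The plan $\bar x$ is perfect.** By Lemma 1(b), $\rho_{\bar x}=\rho$. Since $\bar\beta$ uses only actions in $Z(h)$, Lemma 1(c) gives $\bar W=V_{\bar x}$. Hence $\bar W(a)-\bar W(a')=\rho(a)-\rho(a')$ for all $a,a'\in A(h)$.

For each $s$, choose a fixed point from Step 2 with $\delta\le s$ and with $(x,\beta)$ within distance $s$ of $(x_s,\beta_s)$. Along these fixed points, $x\to\bar x$ and $W_{x,\beta}\to\bar W$. So for small $s$, the inequality $W_{x,\beta}(a)>W_{x,\beta}(a')$ implies $\rho(a)\ge\rho(a')$. Then either (7) or (8) applies.

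The profile $(\alpha,\beta)$ is therefore $16s$-perfect in case (a) and $16s$-proper in case (b). Any limit point of these profiles is an equilibrium of the required kind, and its plan for Player 1 is $\bar x$. ∎

*Proof of Corollary 7.* A normal-form proper equilibrium exists [Myerson, 1978]. Its plans are quasi-proper, by the following argument of van Damme [1984].

Take an $\eta$-proper profile of the normal form, with plans $(x,y)$. Suppose that $V_x(a)>V_x(a')$ for $a,a'\in A(h)$. Any pure strategy that plays the sequence $a$ is strictly improved by switching to $a'$ and continuing optimally. Its probability is therefore at most $\eta\,y(a')$. Hence $y(a)\le N\eta\,y(a')$, where $N$ bounds the number of pure strategies. The same holds for Player 1, so the induced behavioral profile is $N\eta$-quasi-proper.

Now apply Theorem 6(b) to a normal-form proper plan, and let $\bar x$ be the resulting plan. In a matrix game, a pair of strategies is proper if and only if each survives Dresher's iterated maximin procedure [van Damme, 1987, Theorem 3.5.5]. Survival depends only on a strategy's payoffs against the opponent's pure strategies. So any mixed strategy that realizes $\bar x$ is part of a normal-form proper equilibrium. ∎

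## A.4 The converse

We use Hoffman's bound [Hoffman, 1952]. For a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

*Proof of Lemma 8.* Pass to a subsequence on which $\beta_k\to\bar\beta$. Then $W_{x_k,\beta_k}\to W_{\bar x,\bar\beta}$, and $\bar\beta$ uses only minimizers of this limit. By Lemma 1(c), the limit equals $V_{\bar x}$. So for large $k$, the plan $y_k$ satisfies the inequalities of Definition 4 for $\bar x$ with $\tau=\eta_k$. It satisfies their proper version if the profiles are $\eta_k$-proper.

It remains to make $\bar x$ an exact best response. Let

$$B=\{y\in Y:\ u(x-\bar x,y)\le0\ \text{ for every vertex $x$ of }X\}.$$

By (2), $B$ contains the plan of $\bar\beta$, so it is nonempty. By Hoffman's bound and (2), there are $r_k\in B$ with $\|r_k-y_k\|_\infty=o(\min_q y_k(q))$. For large $k$ we thus have $\frac12y_k\le r_k\le2y_k$. So $r_k$ is a reference plan for $\bar x$ with $\tau=4\eta_k$. ∎

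*Proof of Theorem 9.* By Lemma 1(b), whether a plan is supported, or properly supported, depends on three things only: its payoff function, the set of all payoff functions, and Player 2's sequences. These are the same in every redrawing. The "only if" direction therefore follows by applying Lemma 5 and Theorem 6 in each redrawing.

For the "if" direction, let $\Gamma'$ be the game in which Player 1 secretly chooses a pure strategy of $\Gamma$ at the root. His moves are then carried out automatically. By perfect recall, every node of $\Gamma$ is consistent with some pure strategy of his. So all information sets of Player 2 remain, and $\Gamma'$ is a redrawing.

Let $\bar x$ be an EFPE plan, or an extensive-form proper plan, of $\Gamma'$ with the given payoff function. Let $(\alpha_k,\beta_k)$ be a defining sequence. Player 1 moves only once, and for large $k$ every action used by $\bar x$ has probability above $\eta_k$. Each such action is therefore a best response to $y_k$, so the left side of (2) is zero.

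By Lemma 8, $\bar x$ is supported, or properly supported. The same then holds for the given plan of $\Gamma$, and Lemma 5 completes the proof. ∎

## A.5 The algorithm

*Proof of Theorem 10.* **Linear description.** In the perfect version, $Y(\epsilon)$ is given by the constraints $y(a)\ge\epsilon\,y(h)$. In the proper version we use the formulation of Ganzfried [2026]. At each $h$, introduce a nonnegative $n\times n$ matrix $E^h$ whose rows and columns all sum to $y(h)$, and require

$$\Big(\sum_{j<n}\epsilon^j\Big)\,y(a)=\sum_{j<n}\epsilon^jE^h_{aj}\qquad(a\in A(h)).$$

This describes $Y(\epsilon)$ by the Birkhoff–von Neumann theorem. The same description applies to $X(\epsilon^K)$. Both sets are nonempty polytopes for small $\epsilon$, so (3) has saddle points.

**Perfection.** Let $x_k\to\bar x$ be optimal solutions for $\epsilon_k\downarrow0$, and complete them to saddle points $(x_k,y_k)$. Player 2 may change her distribution at a single information set $h$, within $P_h(\epsilon_k)$, and keep all others fixed. The payoff is affine in that distribution, with coefficients $y_k(h)W(a)$, and $y_k(h)>0$. So her distribution minimizes $\sum_a\beta(a)W(a)$ over $P_h(\epsilon_k)$.

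In the perfect version, every action that does not minimize $W$ therefore has probability $\epsilon_k$. In the proper version, the distribution is a mixture of minimizing vertices. Each of them satisfies $\beta(a)\le\epsilon_k\beta(a')$ whenever $W(a)>W(a')$.

The same holds for Player 1 with $\epsilon_k^K\le\epsilon_k$. So the profiles are $\epsilon_k$-perfect, or $\epsilon_k$-proper. Hence $\bar x$ is an EFPE plan, or an extensive-form proper plan.

**Quasi-perfection.** Every distribution on $A(h)$ is within $O(\delta)$ of $P_h(\delta)$. So every plan in $X$ is within $O(\delta)$ of $X(\delta)$. Since $x_k$ is a best response within $X(\epsilon_k^K)$, equation (1) for Player 1 gives

$$\sum_a x_k(a)\,\rho^1_{y_k}(a)=\max_{x\in X}u(x,y_k)-u(x_k,y_k)=O(\epsilon_k^K).$$

For large $k$ we have $\bar x\le2x_k$ coordinatewise. So the left side of (2), which equals $\sum_a\bar x(a)\rho^1_{y_k}(a)$, is also $O(\epsilon_k^K)$.

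On the other hand, every coordinate of $y_k$ is at least $\epsilon_k^d$ in the perfect version, and at least $(\epsilon_k^{m-1}/m)^d$ in the proper version. In both versions this is $\Omega(\epsilon_k^{K-1})$. Thus (2) holds. By Lemmas 8 and 5, $\bar x$ is a QPE plan, or a quasi-proper plan.

**Running time.** By duality, the saddle points of (3) are described by a linear system of polynomial size. Its entries are polynomials in $\epsilon$ of degree at most $mK$, with rational coefficients. The system is feasible for all small $\epsilon>0$.

For such a system, the stable-basis method computes in polynomial time a vector of rational functions of $\epsilon$ that solves it for all small $\epsilon>0$ [Farina, Gatti and Sandholm, 2018, Theorem 7; Ganzfried, 2026, Section 7]. The coordinates of $x$ in this solution lie in $[0,1]$, so they converge as $\epsilon\downarrow0$. Their exact limits are read from the lowest-order coefficients of the numerators and denominators. ∎
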